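# Superlinear convergence of multiobjective conjugate gradient methods, and why line searches prevent it

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether conjugate gradient methods for multiobjective optimization keep the fast local convergence of their scalar counterparts. The answer depends on the stepsize. For $m$ objectives in $n$ variables, we combine the restarted Fletcher–Reeves direction with an explicit stepsize that uses no function values and no problem constants. The method converges globally on nonconvex problems. At a nondegenerate limit point with positive multipliers it is $(n-m+1)$-step superlinearly convergent, and a matrix-free version is $(n-m+1)$-step quadratically convergent. In contrast, on an open set of strongly convex quadratic problems, every conjugate gradient method with nonnegative parameters that decreases all the objectives at each step converges at best linearly, at a rate of the same order as steepest descent. Similar lower bounds hold for strong Wolfe, exact and max-type nonmonotone line searches.

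## 1. Introduction

Many problems in engineering, economics and machine learning ask for several conflicting criteria to be minimized together. They take the form

$$\min_{x\in\mathbb R^n}\ F(x)=(f_1(x),\dots,f_m(x))^\top, \tag{1.1}$$

where $F$ is continuously differentiable. A weighted sum reduces (1.1) to a scalar problem, but the weights must be chosen in advance. Descent methods avoid this choice. They include the steepest descent method [2], and Newton and quasi-Newton methods [3, 4], which converge superlinearly by keeping one matrix for each objective.

Conjugate gradient (CG) methods for (1.1) were introduced by Lucambio Pérez and Prudente [5]. Their iteration is

$$x^{k+1}=x^k+t_kd^k,\qquad d^0=v(x^0),\qquad d^k=v(x^k)+\beta_kd^{k-1}, \tag{1.2}$$

where $v(x)$ is the multiobjective steepest descent direction. The usual parameters $\beta_k$ are nonnegative. They extend the Fletcher–Reeves (FR), conjugate descent and Dai–Yuan formulas, and the positive parts of the Polak–Ribière–Polyak and Hestenes–Stiefel formulas. Global convergence under Wolfe-type line searches is proved in [5, 6].

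Chen, Zhao, Tang and Yang [1], extending [7], replaced the line search by the formula

$$t_k=-\frac{\delta\,\psi(x^k,d^k)}{\langle d^k,B^kd^k\rangle},\qquad \psi(x,d)=\max_i\langle\nabla f_i(x),d\rangle . \tag{1.3}$$

They proved that $\liminf_k\|v(x^k)\|=0$ when the matrices $B^k$ are bounded and uniformly positive definite and $\delta$ is small enough. Their implementation uses a BFGS matrix and halves $\delta$ whenever an objective increases.

These results do not show that (1.2) is faster than steepest descent. In the experiments of [1], the best CG variants often take as many iterations as steepest descent with the same stepsize. For $m=1$, restarted CG is $n$-step quadratically convergent [8, 9]. For $m\ge2$, linear convergence is known for a related subspace method [10], but we know of no superlinear result for (1.2). He and Liu [11] list the right notion of conjugacy and finite termination on quadratic problems as open questions.

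In this paper we prove the following results.

- A modification of (1.3) makes the restarted FR method satisfy $\lim_k\|v(x^k)\|=0$ for arbitrary symmetric $B^k$, with no function values and no knowledge of a Lipschitz constant (Theorem 4.1).
- Near a nondegenerate limit with positive multipliers, this method behaves like linear CG for one matrix on a space of dimension $n-m+1$. It is $(n-m+1)$-step superlinear with the BFGS matrices of [1], and $(n-m+1)$-step quadratic with a matrix-free choice (Theorem 4.2).
- Suppose that one objective has more than twice the weighted average curvature on that space. Then no method (1.2) with $\beta_k\ge0$ that starts and stays nearby and decreases every objective can terminate or converge superlinearly. Analogous bounds hold for other line searches (Theorem 5.1).

Several ingredients come from earlier work. The role of a reduced Lagrangian Hessian is classical in constrained optimization [12], and a single matrix approximating the weighted Hessian is used in the variable metric method of [13]. Chen, Tang and Yang [14] observed that unequal curvatures force short steepest descent steps. Theorem 5.1 shows that no nonnegative CG parameter repairs this. Our bound on the step length resembles that of [15], and we analyze the BFGS matrices with the potential of Byrd and Nocedal [16].

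The paper is organized as follows. Section 2 contains notation and auxiliary results. Section 3 introduces the stepsize, and Section 4 proves global and superlinear convergence. Section 5 gives the lower bounds for line search methods. Section 6 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|d\|_A^2=\langle d,Ad\rangle$ for positive definite $A$. The Jacobian of $F$ is $JF$, and $\preceq$ is the componentwise order. For $\lambda$ in the unit simplex of $\mathbb R^m$, let $f_\lambda=\sum_i\lambda_if_i$.

Let $\lambda(x)$ minimize $\|\nabla f_\lambda(x)\|$ over the simplex. The steepest descent direction [2] is $v(x)=-\nabla f_{\lambda(x)}(x)$. The optimality conditions give

$$\langle\nabla f_i(x),v(x)\rangle\le-\|v(x)\|^2,\quad\text{with equality if }\lambda_i(x)>0. \tag{2.1}$$

Thus $\psi(x,v(x))=-\|v(x)\|^2$. Also $\psi(x,d)\ge-\langle v(x),d\rangle$ for every $d$. A point $x$ is *Pareto critical* if $v(x)=0$, and $d$ is a *descent direction* at $x$ if $\psi(x,d)<0$.

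**Definition 2.1.** A Pareto critical point $x^*$ is *nondegenerate* if

1. the Hessians $\nabla^2f_i$ exist and are Lipschitz continuous near $x^*$;
2. the gradients $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$ are affinely independent, so that $\lambda^*=\lambda(x^*)$ is unique;
3. the matrix $H=\nabla^2f_{\lambda^*}(x^*)$ is positive definite on $T=\ker JF(x^*)$.

Since $\nabla f_{\lambda^*}(x^*)=0$, a vector lies in $T$ exactly when it is orthogonal to all the differences $\nabla f_i(x^*)-\nabla f_m(x^*)$. Hence $\dim T=n-m+1$. Let $P$ be the orthogonal projector onto $T$, and put

$$A=PHP+(I-P),\qquad e(x)=\|v(x)\|_{A^{-1}} .$$

The matrix $A$ is positive definite and leaves $T$ invariant.

**Lemma 2.1.** *Let $x^*$ be nondegenerate. There are a ball $U$ centered at $x^*$ and a constant $C$ with the following properties.*

*(i) If $x\in U$ and $\lambda(x)>0$, then $\|\lambda(x)-\lambda^*\|\le C\|x-x^*\|$ and $\|(I-P)v(x)\|\le C\|x-x^*\|\,\|v(x)\|$.*

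*(ii) If $x,x'\in U$ and $\lambda(x),\lambda(x')>0$, then*
$$\|v(x')-v(x)+PH(x'-x)\|\le C\max\{\|x-x^*\|,\|x'-x^*\|\}\,\|x'-x\|.$$

*(iii) If $\lambda^*>0$, then $\lambda(x)>0$ on $U$.*

*(iv) The only point $x\in U$ with $F(x)=F(x^*)$ is $x^*$.*

**Proof.** Let $P(x)$ be the orthogonal projector onto the orthogonal complement of the differences $\nabla f_i(x)-\nabla f_m(x)$. The point of least norm in the affine hull of the gradients at $x$ is $g(x)=P(x)\nabla f_{\lambda^*}(x)$.

By affine independence, $P(x)$ and the barycentric coordinates $\tilde\lambda(x)$ of $g(x)$ are smooth functions of $JF(x)$ near $x^*$. So $P(\cdot)$, $\tilde\lambda$ and $g$ have Lipschitz derivatives there. Since $\nabla f_{\lambda^*}(x^*)=0$, we have $\tilde\lambda(x^*)=\lambda^*$ and $g'(x^*)=PH$.

If $\lambda(x)>0$ or $\tilde\lambda(x)>0$, the points of least norm in the convex hull and in the affine hull coincide. Then $\lambda(x)=\tilde\lambda(x)$, $v(x)=-g(x)$ and $(I-P)v(x)=(P(x)-P)v(x)$. This proves (i)–(iii).

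If (iv) fails for every ball, there are $z^j\to x^*$ with $z^j\ne x^*$ and $F(z^j)=F(x^*)$. Let $d$ be a cluster point of $(z^j-x^*)/\|z^j-x^*\|$. A first-order expansion of $F$ gives $d\in T$. A second-order expansion of $f_{\lambda^*}$ gives $\langle d,Hd\rangle=0$, a contradiction. ∎

We also need the linear CG method. For $u,p\ne0$, define

$$\Gamma(u,p)=\Big(u_+,\ u_++\frac{\|u_+\|^2}{\|u\|^2}\,p\Big),\qquad u_+=u-\frac{\|u\|^2}{\langle p,Ap\rangle}Ap .$$

Suppose that $T\neq\{0\}$, and let $\kappa_T$ be the condition number of $A|_T$. Let $\theta_\ell$ be the minimum of $\max_\alpha|\pi(\alpha)|$ over polynomials $\pi$ of degree at most $\ell$ with $\pi(0)=1$, where $\alpha$ ranges over the eigenvalues of $A|_T$.

**Lemma 2.2** (see [17, Section 5.1]). *Let $u^0=p^0\in T$ and $(u^{j+1},p^{j+1})=\Gamma(u^j,p^j)$, with both sequences set to zero once $u^j=0$. The vectors $p^j$ lie in $T$ and are mutually $A$-conjugate. Moreover,*
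$$\langle u^j,p^j\rangle=\|u^j\|^2,\qquad \|u^j\|\le\|p^j\|\le\sqrt{\kappa_T}\,\|u^j\|,\qquad \|u^\ell\|_{A^{-1}}\le\theta_\ell\|u^0\|_{A^{-1}} .$$
*For $\ell\ge1$ we have $\theta_\ell<1$ and $\theta_\ell\le2\big(\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1}\big)^\ell$. If $\ell\ge n-m+1$, then $\theta_\ell=0$.*

## 3. New stepsize and its properties

This section defines the direction and the stepsize, and proves two properties that hold for all matrices $B^k$. We use the following assumption.

**Assumption 3.1.** Each $f_i$ is bounded below, and its gradient is $L$-Lipschitz continuous on $\mathbb R^n$.

Write $v^k=v(x^k)$, $\lambda^k=\lambda(x^k)$ and $s^k=x^{k+1}-x^k$. Fix an integer $\ell\ge1$. The FR direction of [5] is

$$\hat d^k=v^k+\frac{\|v^k\|^2}{\|v^{k-1}\|^2}\,d^{k-1}. \tag{3.1}$$

We call $k$ a *restart index* if $k=0$, if $\ell$ steps have been taken since the last restart, or if $\langle v^k,\hat d^k\rangle<\frac34\|v^k\|^2$. We set $d^k=v^k$ at restart indices and $d^k=\hat d^k$ otherwise. In both cases,

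$$\langle v^k,d^k\rangle\ge\tfrac34\|v^k\|^2,\qquad \|d^k\|\ge\tfrac34\|v^k\|. \tag{3.2}$$

The restart indices are denoted by $k_0<k_1<\cdots$. Each set $\{k_j,\dots,k_{j+1}-1\}$ is a *cycle*, and $r(k)$ is the first index of the cycle containing $k$.

Choose any $\Delta>0$ and $\gamma\in(1/2,1]$, and let $\Delta_k=\Delta(k+1)^{-\gamma}$. Given a symmetric matrix $B^k$, define

$$\tau_k=\frac{-\psi(x^k,v^k)}{\langle d^k,B^kd^k\rangle}=\frac{\|v^k\|^2}{\langle d^k,B^kd^k\rangle},\qquad t_k=\frac{\min\big\{\Delta_k,\ \max\{\tau_k\|d^k\|,\ \Delta_k\|v^k\|\}\big\}}{\|d^k\|}, \tag{3.3}$$

with $\tau_k=+\infty$ if $\langle d^k,B^kd^k\rangle\le0$.

**Remark 3.1.** The number $\tau_k$ is (1.3) with $\delta=1$ and with $v^k$ in place of $d^k$ in the numerator. The two bounds involving $\Delta_k$ ensure global convergence. Theorem 4.2 shows that they eventually become inactive.

For the rate of convergence we consider two choices of $B^k$. The first is the BFGS update used in [1]. It starts from any positive definite $B^0$ and sets

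$$B^{k+1}=B^k-\frac{B^ks^k(B^ks^k)^\top}{\langle s^k,B^ks^k\rangle}+\frac{y^k(y^k)^\top}{\langle s^k,y^k\rangle},\qquad y^k=\nabla f_{\lambda^k}(x^{k+1})-\nabla f_{\lambda^k}(x^k). \tag{3.4}$$

The update is skipped if $\langle s^k,y^k\rangle\le0$. The second is a difference quotient, as in the scalar method of [18]:

$$B^k=\frac{\langle\nabla f_{\lambda^k}(x^k+z^k)-\nabla f_{\lambda^k}(x^k),z^k\rangle}{\|z^k\|^2}\,I,\qquad z^k=\frac{\|v^k\|}{\|d^k\|}\,d^k. \tag{3.5}$$

Choice (3.4) needs one Jacobian per iteration. Choice (3.5) needs two, and stores no $n\times n$ matrix.

**Lemma 3.1.** *Let $w_{kj}=\|v^k\|^2/\|v^j\|^2$. Then*
$$d^k=\sum_{j=r(k)}^kw_{kj}v^j,\qquad \sum_{j=r(k)}^kw_{kj}\|v^j\|\le\sqrt{2\ell}\,\|d^k\|.$$

**Proof.** The identity follows from (3.1) by induction. If $k$ is not a restart index, then (3.2) gives
$$\|d^k\|^2=2\langle v^k,d^k\rangle-\|v^k\|^2+\|d^k-v^k\|^2\ge\tfrac12\|v^k\|^2+w_{k,k-1}^2\|d^{k-1}\|^2 .$$
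By induction, $\|d^k\|^2\ge\frac12\sum_jw_{kj}^2\|v^j\|^2$. The sum has at most $\ell$ terms, so the Cauchy–Schwarz inequality completes the proof. ∎

The next lemma shows that the total increase of each objective is finite.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. There are numbers $\zeta_k\ge0$ such that, for all $i$ and $k$,*
$$f_i(x^{k+1})\le f_i(x^k)-t_k\|v^k\|^2+\zeta_k,\qquad \sum_k\zeta_k\le2L\ell^{3/2}\sum_k\Delta_k^2<\infty .$$

**Proof.** For $r(k)\le j\le k$, (2.1) gives
$$\langle\nabla f_i(x^k),v^j\rangle\le-\|v^j\|^2+L\|x^k-x^j\|\,\|v^j\|.$$
Multiply by $t_kw_{kj}$, sum over $j$, and apply Lemma 3.1. This yields
$$\langle\nabla f_i(x^k),s^k\rangle\le-t_k\|v^k\|^2+L\sqrt{2\ell}\,\|s^k\|\sum_{j=r(k)}^{k-1}\|s^j\| .$$
By the descent lemma, the first claim holds with $\zeta_k=L\sqrt{2\ell}\,\|s^k\|\sum_{j=r(k)}^{k}\|s^j\|$. Since $\|s^k\|\le\Delta_k$, the sums over any one cycle satisfy
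$$\sum\zeta_k\le L\sqrt{2\ell}\Big(\sum\Delta_k\Big)^2\le L\sqrt{2\ell}\,\ell\sum\Delta_k^2 .$$
Adding over the cycles proves the second claim. ∎

## 4. Convergence analysis

We now state the method.

> **Algorithm 1.** Restarted FR method without line search for (1.1).
>
> **Input:** $x^0\in\mathbb R^n$, $\ell\ge1$, $\Delta>0$, $\gamma\in(1/2,1]$.
>
> **For** $k=0,1,2,\dots$
> 1. Compute $v^k$. If $v^k=0$, return $x^k$.
> 2. Set $d^k=v^k$ if $k$ is a restart index, and $d^k=\hat d^k$ otherwise.
> 3. Choose $B^k$ and compute $t_k$ by (3.3).
> 4. Set $x^{k+1}=x^k+t_kd^k$.

Unless stated otherwise, we assume that the algorithm does not stop.

**Theorem 4.1.** *Consider Algorithm 1 with arbitrary symmetric matrices $B^k$, and let Assumption 3.1 hold. Then $F(x^k)$ converges, $\lim_k\|v^k\|=0$, and*
$$f_i(x^k)\le f_i(x^0)+2L\ell^{3/2}\sum_j\Delta_j^2\quad\text{for all }i,k. \tag{4.1}$$
*If a cluster point $x^*$ is nondegenerate, then $x^k\to x^*$.*

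**Proof.** Lemma 3.2 gives (4.1). It also shows that $f_i(x^k)+\sum_{j\ge k}\zeta_j$ decreases by at least $t_k\|v^k\|^2$ at step $k$. Hence $F(x^k)$ converges and $\sum_kt_k\|v^k\|^2<\infty$.

Let $a_j=\|v^{k_j}\|$. Keeping only the restart indices in the last sum and using (3.3), we get
$$\sum_j\Delta_{k_j}\min\{a_j,a_j^2\}<\infty .$$
Since $k_j\le j\ell$, we have $\sum_j\Delta_{k_j}=\infty$, and so $\liminf_ja_j=0$.

The function $\|v(x)\|=\min_\lambda\|\nabla f_\lambda(x)\|$ is $L$-Lipschitz. It therefore varies by at most $L\ell\Delta_{k_j}$ between the indices $k_j$ and $k_{j+1}$. Thus $\sum_{j:\,a_j\ge\varepsilon}|a_{j+1}-a_j|<\infty$ for every $\varepsilon>0$, and $a_j$ can pass from above $2\varepsilon$ to below $\varepsilon$ only finitely often. It follows that $a_j\to0$, and then that $\|v^k\|\to0$.

All cluster points have the same value of $F$. By Lemma 2.1(iv), a nondegenerate cluster point $x^*$ is isolated among them. Suppose that $x^k\not\to x^*$. Since $s^k\to0$, for every small $\nu>0$ the sequence visits the shell $\nu/2\le\|x-x^*\|\le\nu$ infinitely often. The shell then contains a cluster point, a contradiction. ∎

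For the rate of convergence we use the following assumption.

**Assumption 4.1.** The matrices are given by (3.4) or (3.5), the iterates converge to a nondegenerate point $x^*$, and $\lambda^k>0$ for all large $k$.

**Remark 4.1.** Under Assumption 3.1, the last two conditions hold as soon as one cluster point is nondegenerate with $\lambda^*>0$. This follows from Theorem 4.1 and Lemma 2.1(iii). No bound on the BFGS matrices is assumed. Also $T\neq\{0\}$, because otherwise Lemma 2.1(i) would give $v^k=0$ for large $k$.

Since $H$ is positive definite on $T$, we can fix $\xi>0$ such that $G=H+\xi(I-P)$ is positive definite. Put
$$e_k=e(x^k),\qquad \eta_k=\max_{r(k)\le j\le k+1}\|x^j-x^*\|,\qquad q_k=\frac{\langle d^k,B^kd^k\rangle}{\langle d^k,Gd^k\rangle},\qquad \omega(q)=q-1-\ln q .$$
In this section, the positive constants $C$ and $c$, and those implied by $O(\cdot)$, may depend on $\ell$ but not on the iteration index. They may change from line to line.

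**Lemma 4.1.** *Suppose that Assumption 4.1 holds. There is $K$ such that, for all $k,N\ge K$, we have $q_k>0$ and*

$$v^{k+1}=v^k-As^k+O(\eta_k\|s^k\|),\qquad \tau_k=\frac{1+O(\eta_k)}{q_k}\,\frac{\|v^k\|^2}{\langle d^k,Ad^k\rangle}, \tag{4.2}$$

$$e_{k+1}\le e_k+C\|s^k\|,\qquad \|s^k\|\le C(1+1/q_k)\,e_k, \tag{4.3}$$

$$\sum_{k=K}^N\omega(q_k)\le C+C\sum_{k=K}^N\eta_k . \tag{4.4}$$

*For the choice (3.5), $q_k=1+O(\eta_k)$.*

**Proof.** Lemmas 2.1(i) and 3.1 give $\|(I-P)d^k\|\le C\eta_k\|d^k\|$. Consequently,
$$PHd^k=Ad^k+O(\eta_k\|d^k\|),\qquad Hd^k=Gd^k+O(\eta_k\|d^k\|),$$
and $\langle d^k,Gd^k\rangle=(1+O(\eta_k))\langle d^k,Ad^k\rangle$.

Consider first (3.5). We have $\|z^k\|=\|v^k\|\le\|\nabla f_{\lambda^*}(x^k)\|\le C\eta_k$ and $\|\lambda^k-\lambda^*\|\le C\eta_k$. So $\nabla^2f_{\lambda^k}=H+O(\eta_k)$ on the segment $[x^k,x^k+z^k]$. Hence $q_k=1+O(\eta_k)$, which implies (4.4).

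Consider now (3.4), where every $B^k$ is positive definite. In the same way, $y^k=Gs^k+O(\eta_k\|s^k\|)$, so the update is not skipped for large $k$. Following [16], let
$$\Psi_k=\operatorname{tr}(G^{-1}B^k)-\ln\det(G^{-1}B^k)\ge n.$$
The trace and determinant formulas for the BFGS update give
$$\Psi_{k+1}-\Psi_k=-\frac{\|B^ks^k\|_{G^{-1}}^2}{\langle s^k,B^ks^k\rangle}+\frac{\|y^k\|^2_{G^{-1}}}{\langle s^k,y^k\rangle}+\ln\frac{\langle s^k,B^ks^k\rangle}{\langle s^k,y^k\rangle}.$$
By the Cauchy–Schwarz inequality, the first term is at most $-q_k$. The second is $1+O(\eta_k)$, and the third is $\ln q_k+O(\eta_k)$. Thus $\Psi_{k+1}\le\Psi_k-\omega(q_k)+C\eta_k$, and (4.4) follows by summation.

In both cases, (4.2) follows from Lemma 2.1(ii) and the estimates at the start of the proof. The first bound in (4.3) follows from (4.2). For the second, (3.2) and (4.2) give $\tau_k\|d^k\|\le C\|v^k\|/q_k$, and we apply (3.3). ∎

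Define the *defect* of a cycle as the maximum of $\eta_k+|q_k-1|$ over its indices. The next lemma compares a cycle of small defect with linear CG.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds. There is $\varepsilon_0>0$ such that the following statements hold for every cycle $\{r,\dots,r'-1\}$ with $r$ large and with defect $\varepsilon\le\varepsilon_0$.*

*(i) We have $e_{k+1}\le e_k$ throughout the cycle, and $e_{r+1}\le e_r-c\min\{e_r,\Delta_r\}$.*

*(ii) If $\|s^k\|<\Delta_k$ throughout the cycle, then $t_k=\tau_k$ there, and $e_{r'}\le(\theta_\ell+C\varepsilon)\,e_r$.*

**Proof.** (i) Take $\varepsilon_0\le1/2$. Then (4.3) gives $\|v^{k+1}\|\le C\|v^k\|$ within the cycle, and so $\|v^k\|\le C\|v^j\|$ for $r\le j\le k<r'$. By Lemma 3.1, $\|d^k\|\le C\|v^k\|$. Together with (3.2) and (4.2), this shows that
$$c\|v^k\|\le\tau_k\|d^k\|\le C\|v^k\| .$$
Since $\Delta_k\to0$, for large $r$ we get $\|s^k\|=\min\{\Delta_k,\tau_k\|d^k\|\}$. In particular, $t_k\le\tau_k$. By (4.2) and (3.2),
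$$\begin{aligned}e_{k+1}^2&=e_k^2-2t_k\langle v^k,d^k\rangle+t_k^2\langle d^k,Ad^k\rangle+O(\varepsilon t_k\|v^k\|^2)\\&\le e_k^2-\big(\tfrac32-1-C\varepsilon\big)t_k\|v^k\|^2\le e_k^2-\tfrac14t_k\|v^k\|^2,\end{aligned}$$
provided that $\varepsilon_0$ is small. At the first index,
$$t_r\|v^r\|^2=\|s^r\|\,\|v^r\|\ge c\,e_r\min\{e_r,\Delta_r\}.$$
Since $e_r-e_{r+1}\ge(e_r^2-e_{r+1}^2)/(2e_r)$, (i) follows.

(ii) The formula for $\|s^k\|$ above gives $t_k=\tau_k$. Let $(u^j,p^j)$ be as in Lemma 2.2, with $u^0=p^0=Pv^r$.

The map $\Gamma$ is smooth where $u,p\neq0$, and it is positively homogeneous of degree one. By Lemma 2.2 and compactness, there are constants $b\in(0,1/2]$ and $\Lambda$, depending only on $A$, with the following property. Whenever $u^j\ne0$, the map $\Gamma$ is $\Lambda$-Lipschitz on the ball of radius $b\|u^j\|$ about $(u^j,p^j)$, and $\langle u,p\rangle\ge\frac34\|u\|^2$ on that ball.

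Lemma 2.1(i), (4.2) and the bounds in part (i) give a constant $C_1$ such that
$$\|(v^r,d^r)-(u^0,p^0)\|\le C_1\varepsilon e_r,\qquad \|(v^{k+1},\hat d^{k+1})-\Gamma(v^k,d^k)\|\le C_1\varepsilon e_r \tag{4.5}$$
for all $k$ in the cycle. Put $C_2=C_1\sum_{i=0}^\ell\Lambda^i$. Let $J$ be the first index $j\le\ell$ with $b\|u^j\|\le C_2\varepsilon e_r$, and let $J=\ell$ if there is none. We claim that, for $0\le j\le J$,
$$r+j\le r',\qquad \|(v^{r+j},\hat d^{r+j})-(u^j,p^j)\|\le C_1\varepsilon e_r\sum_{i=0}^j\Lambda^i, \tag{4.6}$$
where $\hat d^r$ is to be read as $d^r$.

The case $j=0$ is contained in (4.5). Suppose that (4.6) holds for some $j<J$. Then $(v^{r+j},\hat d^{r+j})$ lies in the ball described above. Since also $j<\ell$, no new restart occurs at $r+j$. Hence $r+j<r'$ and $d^{r+j}=\hat d^{r+j}$. The Lipschitz bound and (4.5) now give (4.6) for $j+1$.

By (i) and (4.6),
$$e_{r'}\le e_{r+J}\le\|u^J\|_{A^{-1}}+C\varepsilon e_r .$$
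If $J<\ell$, then $\|u^J\|\le C\varepsilon e_r$. If $J=\ell$, then $\|u^J\|_{A^{-1}}\le\theta_\ell\|Pv^r\|_{A^{-1}}\le\theta_\ell e_r$. This proves (ii). ∎

We can now prove the main result.

**Theorem 4.2.** *Consider Algorithm 1 and let Assumption 4.1 hold. Then $t_k=\tau_k$ for all large $k$, and*
$$\limsup_{j\to\infty}\frac{e_{k_{j+1}}}{e_{k_j}}\le\theta_\ell\le2\left(\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1}\right)^{\ell}. \tag{4.7}$$
*If $\ell\ge n-m+1$, then*
$$\|x^{k_{j+1}}-x^*\|=\begin{cases}o\big(\|x^{k_j}-x^*\|\big)&\text{for the choice (3.4)},\\[2pt] O\big(\|x^{k_j}-x^*\|^2\big)&\text{for the choice (3.5)}.\end{cases} \tag{4.8}$$

**Proof.** We first prove linear convergence. Call a cycle *good* if its defect is at most $\varepsilon_0$, and *bad* otherwise. Since $\eta_k\to0$, (4.4) gives
$$\sum_{k=K}^N\omega(q_k)=o(N). \tag{4.9}$$
Every late bad cycle contains an index with $|q_k-1|>\varepsilon_0/2$, where $\omega(q_k)$ exceeds a positive constant. So only $o(N)$ indices up to $N$ lie in bad cycles. At least $N/\ell-o(N)$ good cycles therefore begin before $N$.

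To treat bounded and unbounded steps together, define
$$D_k=\frac{e_{k+1}-e_k}{\Delta_k}+\ln\frac{e_{k+1}}{e_k}.$$
Note that $\ln(1+1/q)\le1+\omega(q)$ for $q>0$. With (4.3) and $\|s^k\|\le\Delta_k$, this gives $D_k\le C+\omega(q_k)$ for all $k\ge K$. By Lemma 4.2(i), $D_k\le0$ throughout each late good cycle, and $D_k\le-c$ at its first index. Hence
$$\sum_{k=K}^{N-1}D_k\le-cN+o(N).$$

On the other hand, summation by parts gives
$$\sum_{k=K}^{N-1}D_k=\ln\frac{e_N}{e_K}+\frac{e_N}{\Delta_N}-\frac{e_K}{\Delta_K}-\sum_{k=K}^{N-1}e_{k+1}\Big(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\Big).$$
The last sum is $o(N)$, because $e_k\to0$ and $0\le1/\Delta_{k+1}-1/\Delta_k\le1/\Delta$. Thus $\ln e_N\le-cN+o(N)$.

By (4.9), $1+1/q_k\le\exp(o(k))$. So (4.3) shows that $\|s^k\|$ is bounded by a decaying geometric sequence. It follows that $\|s^k\|<\Delta_k$ for large $k$ and that $\sum_k\eta_k<\infty$. Now (4.4) gives $\sum_k\omega(q_k)<\infty$, and hence $q_k\to1$. The defects therefore tend to zero, and Lemma 4.2(ii) yields $t_k=\tau_k$ and (4.7).

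For large $k$, the sequence $e_k$ is nonincreasing, and it contracts by a fixed factor over each cycle because $\theta_\ell<1$. By (4.3),
$$\|x^k-x^*\|\le\sum_{j\ge k}\|s^j\|\le C\sum_{j\ge k}e_j\le Ce_k .$$
Conversely, $e_k\le C\|\nabla f_{\lambda^*}(x^k)\|\le C\|x^k-x^*\|$.

If $\ell\ge n-m+1$, then $\theta_\ell=0$, and the first case of (4.8) follows. For the choice (3.5), $q_k=1+O(\eta_k)$, so the cycle starting at $k_j$ has defect $O(e_{k_j})$. Lemma 4.2(ii) then gives $e_{k_{j+1}}=O(e_{k_j}^2)$, which is the second case. ∎

**Remark 4.2.** Estimate (4.6) identifies the relevant notion of conjugacy. Until the residual becomes negligible, the directions of a cycle follow vectors of $T$ that are conjugate for the single matrix $H$. Conjugacy for each Hessian $\nabla^2f_i$ separately is not needed.

For strongly convex problems, a small change removes the condition on the multipliers. Fix any $\varepsilon_1>0$. Whenever $\|v^k\|\le\varepsilon_1$ and $\lambda^k$ has zero components, delete the corresponding objectives permanently and restart.

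**Corollary 4.1.** *Let the $f_i$ be strongly convex, with Lipschitz gradients and locally Lipschitz Hessians. Suppose that their gradients are affinely independent at every Pareto optimal point. For $m=2$, this only means that the two minimizers differ. Take $\ell=n$ and use (3.4) or (3.5). From every starting point, the modified algorithm either stops at a Pareto optimal point or converges to one at the rate (4.8).*

**Proof.** A Pareto critical point of any subfamily is the unique minimizer of some $f_\lambda$, so it is Pareto optimal for (1.1). This covers the case where the algorithm stops.

Otherwise, after the last deletion the method is Algorithm 1 for a fixed subfamily. The shift of the index in $\Delta_k$ does not affect the proofs above. By (4.1), the iterates are bounded. A cluster point is critical and nondegenerate for the subfamily, so the iterates converge to it by Theorem 4.1. Since $v^k\to0$ and no further deletion occurs, $\lambda^k>0$ for large $k$. Theorem 4.2 applies. ∎

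## 5. Comparison with line search methods

Algorithm 1 allows individual objectives to increase. This section shows that such increases are necessary for (4.8) in general.

Let $x^*$ be nondegenerate, with $\lambda^*>0$ and $T\ne\{0\}$. Define the curvature ratio
$$\chi=\max_i\ \min_{d\in T\setminus\{0\}}\frac{\langle d,\nabla^2f_i(x^*)d\rangle}{\langle d,Hd\rangle}.$$

**Theorem 5.1.** *For every sufficiently small $\varepsilon>0$, there is a closed ball $U$ centered at $x^*$ with the following property. Consider any iteration (1.2) that starts at a noncritical point and whose iterates all lie in $U$. Suppose that $\beta_k\ge0$, $t_k>0$ and $d^k$ is a descent direction for every $k$.*

*(i) If $\chi>2$ and $F(x^{k+1})\preceq F(x^k)$ for all $k$, then*
$$e(x^{k+1})\ge\Big(1-\frac2\chi-\varepsilon\Big)e(x^k).$$

*(ii) If $\sigma\ge0$, $\chi>1+\sigma$ and $\psi(x^{k+1},d^k)\le\sigma|\psi(x^k,d^k)|$ for all $k$, then*
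$$e(x^{k+1})\ge\Big(1-\frac{1+\sigma}\chi-\varepsilon\Big)e(x^k).$$

*(iii) Let $M\ge0$ be an integer with $\chi>M+2$. Suppose that $f_j(x^{k+1})\le\max_{0\le l\le\min\{k,M\}}f_j(x^{k-l})$ for all $j$ and $k$. If the iterates converge to a Pareto critical point $\bar x$, then*
$$\limsup_{k\to\infty}\|x^k-\bar x\|^{1/k}\ge1-\sqrt{\frac{M+1}{\chi-1}}-\varepsilon .$$

*In all three cases, no iterate is Pareto critical.*

**Proof.** Let $i$ attain the maximum in the definition of $\chi$, and let $\nu$ be the radius of $U$. In this proof, $C$ does not depend on $\nu$ or on the sequence. We take $\nu$ small enough for Lemma 2.1 to apply, so that $\lambda(x)>0$ on $U$.

Let $d$ be a descent direction at a point of $U$. Then $\langle\nabla f_j(x^*),d\rangle\le C\nu\|d\|$ for all $j$. These numbers have weighted sum zero with the positive weights $\lambda_j^*$. So $\|JF(x^*)d\|\le C\nu\|d\|$, and therefore $\|(I-P)d\|\le C\nu\|d\|$. Together with Lemma 2.1, this gives, for all $z\in U$ and $\lambda\in\lambda(U)$,
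$$\langle s^k,\nabla^2f_i(z)s^k\rangle\ge(\chi-C\nu)\|s^k\|_A^2,\qquad \langle s^k,\nabla^2f_\lambda(z)s^k\rangle\le(1+C\nu)\|s^k\|_A^2, \tag{5.1}$$
and also
$$e(x^{k+1})\ge e(x^k)-(1+C\nu)\|s^k\|_A . \tag{5.2}$$

Fix $\lambda\in\lambda(U)$ and put $\varphi=f_i-f_\lambda$. Equality holds in (2.1) for every objective, so $\langle\nabla\varphi(x),v(x)\rangle=0$ on $U$. Since $\chi>1$, (5.1) shows that $\varphi$ is convex on each segment $[x^k,x^{k+1}]$ when $\nu$ is small. Hence
$$\langle\nabla\varphi(x^{k+1}),d^{k+1}\rangle=\beta_{k+1}\langle\nabla\varphi(x^{k+1}),d^k\rangle\ge\beta_{k+1}\langle\nabla\varphi(x^k),d^k\rangle .$$
Starting from $\langle\nabla\varphi(x^0),d^0\rangle=0$, induction and (5.1) give
$$\langle\nabla\varphi(x^k),s^k\rangle\ge0,\qquad \varphi(x^{k+1})-\varphi(x^k)\ge\tfrac12(\chi-1-C\nu)\|s^k\|_A^2 . \tag{5.3}$$
This holds for every $k$ and every $\lambda\in\lambda(U)$. Taking $\lambda=\lambda(x^k)$, we obtain
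$$-\langle\nabla f_i(x^k),s^k\rangle\le\langle v(x^k),s^k\rangle\le e(x^k)\|s^k\|_A . \tag{5.4}$$

(i) By (5.1) and (5.4),
$$0\ge f_i(x^{k+1})-f_i(x^k)\ge-e(x^k)\|s^k\|_A+\tfrac12(\chi-C\nu)\|s^k\|_A^2 .$$
Thus $\|s^k\|_A\le2e(x^k)/(\chi-C\nu)$. The claim follows from (5.2) for small $\nu$.

(ii) We have $\langle\nabla f_i(x^{k+1}),s^k\rangle\le\sigma|\psi(x^k,s^k)|\le\sigma\langle v(x^k),s^k\rangle$. By (5.1) and (5.4),
$$(\chi-C\nu)\|s^k\|_A^2\le\langle\nabla f_i(x^{k+1})-\nabla f_i(x^k),s^k\rangle\le(1+\sigma)\,e(x^k)\|s^k\|_A .$$
The claim again follows from (5.2). In (i) and (ii) the factors are positive for small $\varepsilon$, so no iterate is critical.

(iii) If some iterate is critical, continue the sequence with zero steps and call that iterate $\bar x$. Put $R_k=\sum_{j\ge k}\|s^j\|_A$. If $R_0=\infty$, the upper limit in (iii) equals one, so assume that $R_0<\infty$.

Take $\lambda=\lambda(\bar x)$. We have $\nabla f_\lambda(\bar x)=0$, $\|x^k-\bar x\|_A\le R_k$ and $\|(I-P)(x^k-\bar x)\|\le C\nu R_k$. Hence
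$$f_\lambda(x^k)-f_\lambda(\bar x)\le\tfrac12(1+C\nu)R_k^2.$$
Summing the second inequality of (5.3) and using $f_i=\varphi+f_\lambda$, we get
$$f_i(\bar x)-f_i(x^k)\ge\tfrac12(\chi-1-C\nu)\sum_{j\ge k}\|s^j\|_A^2-\tfrac12(1+C\nu)R_k^2 . \tag{5.5}$$

The maxima $\max_{0\le l\le\min\{k,M\}}f_i(x^{k-l})$ are nonincreasing in $k$ and converge to $f_i(\bar x)$. So the set $S=\{k:f_i(x^k)\ge f_i(\bar x)\}$ contains $0$ and meets every block of $M+1$ consecutive indices.

Let $k<k'$ be consecutive elements of $S$. By the Cauchy–Schwarz inequality and (5.5), for small $\nu$,
$$R_k-R_{k'}\le\sqrt{M+1}\,\Big(\sum_{j\ge k}\|s^j\|_A^2\Big)^{1/2}\le\Big(\sqrt{\tfrac{M+1}{\chi-1}}+\varepsilon\Big)R_k .$$
Let $\alpha\in(0,1)$ be the lower bound stated in (iii). Then $R_k\ge\alpha^kR_0>0$ for all $k$ in the infinite set $S$, which rules out termination. If $\|x^k-\bar x\|=O(\tilde\alpha^k)$ for some $\tilde\alpha<\alpha$, then also $R_k=O(\tilde\alpha^k)$, a contradiction. ∎

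**Remark 5.1.** Part (i) covers the Armijo and Wolfe searches, and the rule (1.3) both as analyzed and as implemented in [1]. Part (ii) covers the strong Wolfe search and, with $\sigma=0$, the exact search. Both parts also apply to the tail of any run that converges to $x^*$ and restarts infinitely often.

Part (iii) covers the max-type nonmonotone search of [19]. In constrained optimization, searches of this type overcome the Maratos effect [20]. They fail here because, by (5.3), the gap $f_i-f_\lambda$ created by a long step is never recovered.

**Remark 5.2.** The threshold $2$ in part (i) is sharp. Let $n=m$, so that $T$ is a line, and take $\ell=1$ in Theorem 4.2. A Taylor expansion gives
$$f_j(x^{k+1})-f_j(x^k)\le-t_k\|v^k\|^2\big(1-\chi/2+o(1)\big)\quad\text{for all }j.$$
If $\chi<2$, Algorithm 1 is therefore superlinearly convergent and eventually decreases every objective.

The two behaviors occur on the same problems and from the same starting points.

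**Corollary 5.1.** *Let $n\ge2$, $\kappa>5$ and $a\in\mathbb R^n\setminus\{0\}$. Let $F$ be any pair of quadratic functions whose coefficients are sufficiently close to those of*
$$f_1(x)=\tfrac\kappa2\|x-a\|^2,\qquad f_2(x)=\tfrac12\|x+a\|^2 .$$
*There is a nonempty open set of starting points from which the following statements hold.*

*(i) Every iteration (1.2) with descent directions, $\beta_k\ge0$, $t_k>0$ and $F(x^{k+1})\preceq F(x^k)$ satisfies*
$$\|v(x^k)\|\ge\tfrac12(1-5/\kappa)^k\,\|v(x^0)\|>0\quad\text{for all }k.$$

*(ii) Algorithm 1, with $\ell=n-1$, small $\Delta$ and either (3.4) or (3.5), stops or converges at the rate (4.8).*

**Proof.** Let $\lambda^*=(1,\kappa)/(\kappa+1)$, and let $x^*$ minimize $f_{\lambda^*}$. For the displayed pair,
$$x^*=0,\qquad T=a^\perp,\qquad H=\frac{2\kappa}{\kappa+1}I,\qquad \chi=\frac{\kappa+1}2.$$
For nearby pairs, $x^*$ is therefore nondegenerate, $2/\chi<5/\kappa$, and $A$ has condition number less than $4$. Take $U$ from Theorem 5.1 with $\varepsilon\le5/\kappa-2/\chi$, small enough that the two gradients differ throughout $U$.

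Let $x^0$ be a noncritical point close to $x^*$. In (i), $f_{\lambda^*}(x^k)\le f_{\lambda^*}(x^0)$, so strong convexity keeps the iterates in $U$. Theorem 5.1(i) gives the bound.

In (ii), (4.1) keeps the iterates in $U$ when $\Delta$ is small. Every critical point in $U$ is nondegenerate and has positive multipliers. Theorems 4.1 and 4.2 complete the proof. ∎

## 6. Conclusion and remarks

We have shown that the multiobjective FR recursion has the fast local convergence of scalar CG, with $n-m+1$ in place of $n$ and with the weighted Hessian on $\ker JF(x^*)$ in place of the Hessian. An explicit stepsize attains this rate and ensures global convergence without function values. The usual componentwise line searches rule out both this rate and finite termination on open sets of quadratic problems.

The rates in Theorem 4.2 are asymptotic, and we have not tested Algorithm 1 numerically. We treated only the FR parameter. The other four vector parameters involve values of $\psi$ that depend on the individual Hessians, so Lemma 4.2 does not apply to them as it stands. Theorem 5.1 does not cover negative $\beta_k$, objectives rescaled during the run, or average-type and aggregated line searches. These variants, and limit points with affinely dependent gradients, are natural subjects for further study.
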